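# The smoothed complexity of Pareto sets and Pareto fronts in noisy derivative-free optimization with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the smoothed number of function evaluations needed to solve a smooth nonconvex multiobjective problem globally. The problem has $m$ objectives of Hölder smoothness $\beta>2$ on a box in $\mathbb R^n$, with $2\le m\le n$. A method must be correct with prescribed probability on every such problem, and its cost is averaged over a small random quadratic perturbation of the objectives. Under Gaussian noise of fixed positive variance, approximating the Pareto front to additive accuracy $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-2-(m-1)/\beta})$ evaluations. Finding a set of $\varepsilon$-efficient points that contains the whole Pareto set takes only $\tilde\Theta(\varepsilon^{-2-(m+1-\min\{\beta,3\})/\beta})$. For two objectives and $\beta\ge3$, this is the order required to estimate a single function value. We also obtain matching bounds for every other noise level, including exact evaluations. The number of variables affects the constants but not the exponents.

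**Keywords:** Multiobjective optimization, derivative-free optimization, noisy functions, smoothed analysis, evaluation complexity

**AMS subject classification:** 90C29, 90C56, 90C26, 90C60

## 1 Introduction

When a design is judged by several conflicting criteria, a decision maker who wishes to choose a posteriori can ask the solver for two different things:

- the *Pareto set*, that is, the designs that cannot be improved;
- the *Pareto front*, that is, the objective values attained by those designs.

One might expect the first request to be at least as expensive as the second, since designs are ranked through their values. We prove that the opposite holds in a natural model of smooth black-box problems.

We consider the problem

$$\min_{x\in X}\ F(x)=(f_1(x),\dots,f_m(x))^\top,\qquad X=[0,1]^n,\qquad 2\le m\le n. \tag{1}$$

The objectives are smooth and may be nonconvex. An evaluation at $x\in X$ returns $F(x)$ plus an independent $\mathcal N(0,\sigma^2I_m)$ error, where $\sigma\ge0$. Derivatives are unavailable.

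Derivative-free methods that maintain a list of nondominated points include direct multisearch [6] and the linesearch method of [13]. Cocchi, Liuzzi, Papini and Sciandrone [4] extended implicit filtering [8], which samples on stencils of decreasing size, to problem (1). They proved Pareto stationarity of the limit points of a single-point version and left the list version without an analysis. They also tested the latter under Gaussian noise, judging the returned points by their noise-free values. That experiment raises the question studied here: how many noisy evaluations are needed for a list to be both accurate and complete?

The complexity bounds for list-based descent methods [5, 12] concern stationarity, so they do not answer this question. Global guarantees are available for branch-and-bound methods [7] and, under noise, for finite design sets [1, 10, 11]. For continuous domains, the closest work is that of Nika, Elahi, Ararat and Tekin [15]. They bound the cost for Gaussian process objectives in terms of the information gain or the metric dimension of the entire domain. Dependence of the exponent on $n$ is unavoidable in the worst case: a single objective of smoothness $\beta$ already requires order $\varepsilon^{-2-n/\beta}$ noisy evaluations, although better rates hold under conditions on its level sets [20].

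Our aim is to find the cost of problem (1) without such conditions. Following smoothed analysis [19], which was applied to discrete multiobjective problems in [17], we add a small random perturbation to an arbitrary smooth $F$. For fixed $\sigma>0$, and up to logarithmic factors, the optimal costs are as follows.

| Task | $2<\beta<3$ | $\beta\ge3$ |
|---|---|---|
| Pareto front | $\varepsilon^{-2-(m-1)/\beta}$ | $\varepsilon^{-2-(m-1)/\beta}$ |
| Pareto set | $\varepsilon^{-2-(m+1-\beta)/\beta}$ | $\varepsilon^{-2-(m-2)/\beta}$ |

Theorem 3 gives the result for every $\sigma\ge0$. Optimality is among methods that are correct with probability $3/4$ on every problem of the smoothness class. Our algorithm needs to know the smoothness parameters and $\sigma$. Only evaluations are counted, and the constants may grow exponentially, or faster, with $n$.

The first row reflects the classical fact that Pareto sets generically have dimension at most $m-1$ [18]. The second has a different cause. As in the scalar case [16], a nondegenerate minimizer can be found more cheaply than its value. Accurate values are needed only where separate, nearly efficient designs are nearly tied. Our main geometric result shows that such ties occupy a set of dimension at most $m+1-\min\{\beta,3\}$, in the sense of expected covering numbers. For $2<\beta<3$, a construction based on a Cantor set shows that this fractional exponent is sharp.

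Some ingredients are borrowed. Elimination by pairwise confidence intervals comes from [1]. The bound on ties is a continuous relative of the winner-gap estimates in [2]. Saving one dimension by sampling near a boundary is familiar in active learning [3]. The lower bounds use the usual change-of-measure argument [9].

Section 2 defines the two tasks and the cost model. Section 3 constructs local models from stencils, and Section 4 presents the algorithm. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 draws some conclusions, and the Appendix proves the bound on ties.

We use the following notation. Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $|\cdot|_2$ is the Euclidean norm. The Jacobian of $F$ is $J$, the coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The unit simplex of $\mathbb R^m$ is $\Delta$. The letter $C$ denotes positive constants, possibly different at each occurrence, that depend only on $n,m,\beta$ and the parameters $M,\omega$ introduced below.

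## 2 Preliminaries on multiobjective optimization

We compare two points through

$$D(x,y)=\max_{i=1,\dots,m}\big(f_i(x)-f_i(y)\big).$$

Thus $D(x,y)<0$ means that $x$ is better than $y$ in every objective. A point $y$ is *Pareto optimal* if no $x\in X$ satisfies $F(x)\le F(y)$ and $F(x)\ne F(y)$. By compactness, every $x\in X$ admits a Pareto optimal $x^*$ with $F(x^*)\le F(x)$.

**Definition 1 ($\varepsilon$-Pareto set).** A set $L\subseteq X$ is an $\varepsilon$-Pareto set if

1. every $y\in L$ is *$\varepsilon$-efficient*, that is, $D(x,y)\ge-\varepsilon$ for all $x\in X$;
2. for every $x\in X$ there is $y\in L$ with $F(y)\le F(x)+\varepsilon\mathbf 1$.

These are worst-case counterparts of the purity and spread criteria used in [4, 6].

**Definition 2 ($\varepsilon$-front).** A set $Y\subseteq\mathbb R^m$ is an $\varepsilon$-front if every $v\in Y$ admits $x\in X$ with $F(x)\le v+\varepsilon\mathbf 1$, and every $x\in X$ admits $v\in Y$ with $v\le F(x)+\varepsilon\mathbf 1$.

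Fix $\beta>2$ and $M>0$, and put

$$p=\lceil\beta\rceil-1,\qquad \alpha=\min\{1,\beta-2\}.$$

Let $\mathcal C(M)$ be the class of $C^p$ maps $X\to\mathbb R^m$ whose partial derivatives of orders $1,\dots,p$ are bounded by $M$, those of order $p$ being $(\beta-p)$-Hölder with constant $M$. The Hessians of such maps are $\alpha$-Hölder with constant $C$.

Given $F_0\in\mathcal C(M)$ and $0<\omega\le M$, the *perturbed problem* has objectives

$$F(x)=F_0(x)+Ax+c\,|x|_2^2\,\mathbf 1, \tag{2}$$

where $(A,c)\in\mathbb R^{m\times n}\times\mathbb R$ is uniformly distributed on $\Omega=[-\omega,\omega]^{mn+1}$. Note that $F\in\mathcal C(4M)$. The perturbation is drawn once, and the problem to be solved is the perturbed one.

A *method* chooses evaluation points adaptively, possibly at random, and almost surely stops and returns a set. It is *reliable* for a task and an accuracy $\varepsilon$ if, for every $F\in\mathcal C(4M)$, its output is correct with probability at least $3/4$.

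**Definition 3 (Smoothed complexity).** Let $N$ be the number of evaluations used on problem (2). We denote by $\mathcal N_{\rm set}(\varepsilon)$ and $\mathcal N_{\rm front}(\varepsilon)$ the value of

$$\inf_{\text{reliable methods}}\ \sup_{F_0\in\mathcal C(M)}\ \mathbb E\,N$$

for the tasks in Definitions 1 and 2, respectively.

Covering a $d$-dimensional set with stencils of size $h$, and averaging the noise down to $h^\beta$, costs about

$$W_d(h)=h^{-d}\big(1+\sigma^2h^{-2\beta}\big)$$

evaluations. Our bounds are expressed through

$$W_{\rm set}(\varepsilon)=W_{m-1}\big(\varepsilon^{1/(2\beta-2)}\big)+W_{m-1-\alpha}\big(\varepsilon^{1/\beta}\big),\qquad W_{\rm front}(\varepsilon)=W_{m-1}\big(\varepsilon^{1/\beta}\big). \tag{3}$$

## 3 Stencils and local models

Fix $\varepsilon,\delta\in(0,1/2]$ and let $h_k=2^{-k}$. The *cubes of level $k$* are the $2^{kn}$ closed dyadic cubes of side $h_k$ in $X$.

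**Definition 4 (Stencil).** The stencil of a cube $Q$ with lower corner $a$ and side $h$ is

$$S(Q)=\{a+(h/p)\iota:\ \iota\in\mathbb Z_{\ge0}^n,\ \iota_1+\dots+\iota_n\le p\}\subset Q.$$

It has $q=\binom{n+p}{p}$ points, and interpolation on it by polynomials of degree at most $p$ is unique.

To build the *model* $P_Q$ of a cube of level $k$, evaluate $F$ at each stencil point

$$n_k=1+\left\lceil 2\sigma^2h_k^{-2\beta}\ln\frac{2mq\,2^{(n+1)(k+1)}}{\delta\varepsilon^n}\right\rceil$$

times, and interpolate the averages componentwise.

We may regard the noise as drawn in advance for all cubes. Let $\mathcal E$ be the event that, at every level $k$, all averages have error at most $h_k^\beta$. One component of one average fails this test with probability at most $2\exp(-n_kh_k^{2\beta}/(2\sigma^2))$, and never fails if $\sigma=0$. A union bound gives

$$\mathbb P(\mathcal E)\ge1-\delta\varepsilon^n. \tag{4}$$

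**Lemma 1.** There is $K=K(n,\beta,M)\ge1$ with the following property. Suppose that $F\in\mathcal C(4M)$ and $\mathcal E$ holds. If $x,y\in X$ are within distance $h$ of a dyadic cube $Q$ of side $h$, then

$$\|(P_Q-F)(x)\|\le\tfrac12Kh^\beta,\qquad \|(P_Q-F)(x)-(P_Q-F)(y)\|\le Kh^{\beta-1}\|x-y\|.$$

**Proof.** Let $T$ be the Taylor polynomial of $F$ of degree $p$ at the lower corner of $Q$. On the convex set of points under consideration, $F-T$ is $O(h^\beta)$ and its first derivatives are $O(h^{\beta-1})$. Hence the polynomial $P_Q-T$ is $O(h^\beta)$ on $S(Q)$. After rescaling $Q$ to the unit cube, equivalence of norms on polynomials of degree at most $p$ shows that $P_Q-T$ satisfies the same two bounds as $F-T$. Subtraction and the mean value theorem give the result. ∎

## 4 A multiscale stencil algorithm for multiobjective optimization

Like implicit filtering, the algorithm reduces the stencil size geometrically and extracts both values and slopes from each stencil. It has no linesearch. Instead, it discards points that are certainly dominated and refines the stencil only where a comparison remains undecided.

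At level $k$, models are built on a family $\mathcal Q_k$ of cubes, whose union we denote by $X_k$. For $y\in X_k$, let $Q(y)$ be the lexicographically first of these cubes that contains $y$.

**Definition 5 (Approximated comparison).** A pair $(x,y)\in X\times X_k$ is *visible* at level $k$ if $\|x-y\|\le h_k$ or $x\in X_k$. For such a pair, let

$$D_k(x,y)=\begin{cases}\max_i\big(P_{Q(y)}(x)-P_{Q(y)}(y)\big)_i,&\|x-y\|\le h_k,\\[2pt] \max_i\big(P_{Q(x)}(x)-P_{Q(y)}(y)\big)_i,&\text{otherwise,}\end{cases}$$

and

$$\eta_k(x,y)=Kh_k^{\beta-1}\min\{h_k,\|x-y\|\}.$$

By Lemma 1, on $\mathcal E$ every visible pair satisfies

$$|D_k(x,y)-D(x,y)|\le\eta_k(x,y). \tag{5}$$

The algorithm maintains a set $L_k$ of surviving points and a set $U_k$ of undecided ordered pairs. The two entries of a pair are called its *endpoints*.

> **Algorithm 1 (Pareto set)**
>
> Set $L_0=X$ and $U_0=X\times X$. For $k=0,1,\dots$:
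>
> 1. If $U_k=\emptyset$, return $L_k$.
> 2. Let $\mathcal Q_k$ consist of the cubes of level $k$ that contain an endpoint of a pair in $U_k$. Build their models.
> 3. Set $L_{k+1}=\{y\in L_k:\ D_k(x,y)\ge-\eta_k(x,y)\text{ whenever }(x,y)\text{ is visible}\}$.
> 4. Set $U_{k+1}=\{(x,y)\in U_k:\ x,y\in L_{k+1},\ D_k(x,y)-\eta_k(x,y)<-\varepsilon\}$.

Step 4 is well defined because every pair in $U_k$ is visible.

> **Algorithm 2 (Pareto front)**
>
> Proceed as in Algorithm 1, with Step 4 replaced by the following. If $Kh_k^\beta\le\varepsilon$, return $\{P_{Q(y)}(y):y\in L_{k+1}\}$. Otherwise set $U_{k+1}=L_{k+1}\times L_{k+1}$.

**Remark 1.** Nearby points are compared through one model, so most of the error in their values cancels. This allows Algorithm 1 to stop sampling a region long before its objective values are known to accuracy $\varepsilon$.

**Remark 2.** All these sets are semialgebraic, so each step can be performed by quantifier elimination without further evaluations. We make no claim about the arithmetic cost. A finite $\varepsilon$-Pareto set is obtained from the output of Algorithm 1 by keeping one point in each occupied cell of a grid of mesh $\varepsilon/(4nM)$.

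## 5 Convergence and complexity analysis

Throughout this section $F\in\mathcal C(4M)$ and $\gamma_k=2Kh_k^{\beta-1}$. We begin with termination and correctness, which do not involve the perturbation.

**Lemma 2.** In Algorithm 1, every $(x,y)\in U_{k+1}$ satisfies

$$\varepsilon<2\eta_k(x,y)=\gamma_k\min\{h_k,\|x-y\|\}. \tag{6}$$

Both algorithms sample level $k+1$ only if $2Kh_k^\beta>\varepsilon$. In particular, they terminate.

**Proof.** Steps 3 and 4 give $-\eta_k(x,y)\le D_k(x,y)<\eta_k(x,y)-\varepsilon$. This proves (6) and the assertion for Algorithm 1. For Algorithm 2, the assertion follows from its stopping test. ∎

**Lemma 3.** On $\mathcal E$, every $L_k$ contains all Pareto optimal points. Moreover, Algorithm 1 returns an $\varepsilon$-Pareto set and Algorithm 2 returns an $\varepsilon$-front.

**Proof.** By (5), a point $y$ is discarded only if $D(x,y)<0$ for some $x$. Thus Pareto optimal points survive.

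Let $y$ belong to the output of Algorithm 1 and let $x\in X$. Choose a Pareto optimal $x^*$ with $F(x^*)\le F(x)$. The pair $(x^*,y)$ left the undecided set at some level $l$, although both endpoints survived. Therefore

$$D(x,y)\ge D(x^*,y)\ge D_l(x^*,y)-\eta_l(x^*,y)\ge-\varepsilon.$$

The assertion for Algorithm 2 follows from the survival of Pareto optimal points and Lemma 1. ∎

Next we describe where samples are taken, in terms that depend only on $F$. The first notion below is a form of the quasi-solutions of Loridan [14].

**Definition 6 (Quasi-efficiency and ties).** A point $y\in X$ is *$\gamma$-quasi-efficient* if $D(x,y)\ge-\gamma\|x-y\|$ for all $x\in X$. A pair $(x,y)$ is a *$(\gamma,r)$-tie* if both endpoints are $\gamma$-quasi-efficient and

$$\|x-y\|\ge r,\qquad D(x,y)\le\gamma\|x-y\|.$$

**Lemma 4.** Suppose that $\mathcal E$ holds. In Algorithm 1, every pair in $U_{k+1}$ is a $(\gamma_k,\varepsilon/\gamma_k)$-tie. In Algorithm 2, every point of $L_{k+1}$ is $\gamma_k$-quasi-efficient.

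**Proof.** Let $y$ be either endpoint of a pair in $U_{k+1}$ or, for Algorithm 2, a point of $L_{k+1}$. Then $y\in X_k\cap L_{k+1}$. By Step 3 and (5), $D(x,y)\ge-2\eta_k(x,y)$ whenever $(x,y)$ is visible. This is the inequality required for quasi-efficiency when $\|x-y\|\le h_k$.

If $\|x-y\|>h_k$, choose a Pareto optimal $x^*$ with $F(x^*)\le F(x)$. If $(x^*,y)\in U_k$, as is always the case in Algorithm 2, the pair is visible and $D(x^*,y)\ge-\gamma_kh_k$. Otherwise it was removed earlier with both endpoints surviving, and (5) and (6) give $D(x^*,y)\ge-\varepsilon>-\gamma_kh_k$. In both cases $D(x,y)\ge-\gamma_k\|x-y\|$.

Finally, a pair $(x,y)\in U_{k+1}$ in Algorithm 1 satisfies

$$D(x,y)\le D_k(x,y)+\eta_k(x,y)<2\eta_k(x,y)\le\gamma_k\|x-y\|,$$

and $\|x-y\|>\varepsilon/\gamma_k$ by (6). ∎

The following geometric estimate is the central step. It is proved in the Appendix.

**Proposition 1.** Let $F$ be given by (2), and let $h=h_k$, $\gamma=\gamma_k$ and $r>0$.

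(i) The expected number of cubes of level $k$ containing a $\gamma$-quasi-efficient point is at most $Ch^{1-m}$.

(ii) The expected number of cubes of level $k$ containing an endpoint of a $(\gamma,r)$-tie is at most

$$C\,h^{1-m}\big(h^\alpha+\gamma/r\big)\ln^2(2/h).$$

We can now prove the upper bounds.

**Theorem 1.** Let $\beta>2$, $\sigma\ge0$ and $\varepsilon,\delta\in(0,1/2]$. For every $F\in\mathcal C(4M)$, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-Pareto set containing all Pareto optimal points, and Algorithm 2 returns an $\varepsilon$-front.

For every $F_0\in\mathcal C(M)$ and $0<\omega\le M$, their expected numbers of evaluations on problem (2) are at most, respectively,

$$C\,W_{\rm set}(\varepsilon)\,\ln^3\frac1\varepsilon\,\ln\frac1{\varepsilon\delta}\qquad\text{and}\qquad C\,W_{\rm front}(\varepsilon)\,\ln\frac1{\varepsilon\delta}.$$

**Proof.** Correctness follows from (4) and Lemma 3. Put

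$$\ell=\ln\frac1{\varepsilon\delta},\qquad \underline h=\Big(\frac{\varepsilon}{2K}\Big)^{1/\beta},\qquad \overline h=\varepsilon^{1/(2\beta-2)}.$$

By Lemma 2, level $k+1$ is sampled only if $h_k>\underline h$, so there are at most $C\ln(1/\varepsilon)$ levels. Level $0$ costs at most $C(1+\sigma^2)\ell$. A cube of level $k+1$ costs at most $C(1+\sigma^2h_k^{-2\beta})\ell$.

The total cost never exceeds $CW_n(\underline h)\ell$. By (4), the complement of $\mathcal E$ therefore contributes at most $CW_0(\underline h)\ell$ to the expectation, which is within both bounds.

On $\mathcal E$, Lemma 4 bounds $|\mathcal Q_{k+1}|$ by $2^n$ times the corresponding count in Proposition 1. For Algorithm 2, the expected contribution of level $k+1$ is thus at most $CW_{m-1}(h_k)\ell$. Summing the geometric series proves its bound.

For Algorithm 1 we take $r=\varepsilon/\gamma_k$. With $h=h_k$, the contribution is at most $C\ell\ln^2(1/\varepsilon)$ times

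$$W_{m-1}(h)\min\big\{1,\ h^\alpha+h^{2\beta-2}/\varepsilon\big\}. \tag{7}$$

If $h\ge\overline h$, then (7) is at most $W_{m-1}(\overline h)$. If $\underline h\le h\le\overline h$, we bound its two terms separately. First,

$$h^\alpha W_{m-1}(h)\le W_{m-1-\alpha}(\underline h),$$

because $m-1-\alpha\ge0$. Second, $h^{2\beta-2}W_{m-1}(h)/\varepsilon$ is a sum of two nonnegative monotone functions of $h$. It is therefore bounded by the sum of its values at the two ends of the interval, which is at most

$$W_{m-1}(\overline h)+C\underline h^{\,\beta-2}W_{m-1}(\underline h)\le W_{m-1}(\overline h)+CW_{m-1-\alpha}(\underline h).$$

Hence (7) is at most $CW_{\rm set}(\varepsilon)$ at every level. Summing over the levels completes the proof. ∎

The bound also holds for individual problems.

**Corollary 1.** Fix $F_0\in\mathcal C(M)$, $\sigma$ and $\delta$. For almost every $(A,c)\in\Omega$ there is a finite $C'$ such that, for each $\varepsilon=2^{-l}$ with $l\ge1$, Algorithm 1 returns an $\varepsilon$-Pareto set within $C'l^6W_{\rm set}(\varepsilon)$ evaluations with probability at least $1-\delta$.

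**Proof.** The preceding proof bounds the cost on $\mathcal E$ by a function $N_l(A,c)$ with expectation $O(l^4W_{\rm set}(2^{-l}))$. The series $\sum_lN_l/(l^6W_{\rm set}(2^{-l}))$ has finite expectation, so it is finite almost everywhere. ∎

## 6 Lower bounds

We show that each term in (3) is necessary. The competing problems in our constructions differ only in $f_m$. The bounds therefore persist when the other objectives are given in closed form.

### 6.1 Reduction to scalar problems

**Lemma 5.** Let $F\in\mathcal C(4M)$ and let $b_1,\dots,b_\ell:X\to[-a,a]$ be nonzero on pairwise disjoint sets. Suppose that, for each $j$, both maps $F\pm b_je_m$ belong to $\mathcal C(4M)$ and no output is correct for both. Then every reliable method uses on $F$ at least $\ell(1+\sigma^2/a^2)/8$ evaluations in expectation.

**Proof.** Let $N_j$ count the evaluations at which $b_j\ne0$. For one of the two maps $\tilde F=F\pm b_je_m$, the output is incorrect for $\tilde F$ with probability at least $1/2$ when the method runs on $F$. The same event has probability at most $1/4$ when it runs on $\tilde F$.

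With the same noise and internal randomness, the two runs coincide unless $N_j\ge1$. Hence $\mathbb E_FN_j\ge1/4$.

If $\sigma>0$, the chain rule bounds the Kullback–Leibler divergence between the two runs, truncated after any fixed number of evaluations, by $a^2\mathbb E_FN_j/(2\sigma^2)$. Applying Pinsker's inequality and removing the truncation gives $\mathbb E_FN_j\ge\sigma^2/(4a^2)$. Average the two bounds and sum over $j$. ∎

A common rescaling of $F_0,M,\omega,\sigma,\varepsilon$ changes (3) only by constant factors, so we may take $M=4$. In the rest of this section, $\omega$ is sufficiently small in terms of $n,m,\beta$. The constants in $O(\omega)$ depend only on these three parameters.

Write $x=(z,\xi)$ with $z\in[0,1]^{m-1}$, and let $w=x_m$ be the first component of $\xi$. For a function $\psi$ to be chosen, define $F_0$ by

$$f_{0,i}=z_i\quad(i<m),\qquad f_{0,m}=-3\sum_{i<m}z_i+\psi(w)-\big(z_1-\tfrac12\big)w+\sum_{j>m}x_j.$$

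Each of our choices of $\psi$ gives $F_0\in\mathcal C(4)$.

Fix $(A,c)\in\Omega$, and use the perturbed values $u(x)=(f_1(x),\dots,f_{m-1}(x))$ as coordinates in place of $z$. By the contraction principle and the implicit function theorem, for $u\in[-1,2]^{m-1}$ the equation $u(z,\xi)=u$ has a unique solution $z=Z(u,\xi)\in[-2,3]^{m-1}$. This solution is smooth, and $Z-u=O(\omega)$ in the $C^3$ norm.

Every $x\in X$ has $u(x)\in[-1,2]^{m-1}$. Conversely, $(Z(u,\xi),\xi)\in X$ whenever $u\in[1/8,7/8]^{m-1}$ and $\xi\in[0,1]^{n-m+1}$. In the new coordinates the last objective is

$$G(u,\xi)=-3\sum_{i<m}u_i+\psi(w)-\big(u_1-\tfrac12\big)w+\sum_{j>m}x_j+\Gamma(u,\xi),$$

where $\Gamma$ is smooth, does not depend on $\psi$, and is $O(\omega)$ in the $C^3$ norm. We put

$$g_u(w)=G(u,(w,0,\dots,0)),\qquad \mathcal U=[1/4,3/4]^{m-1}.$$

A *bump at scale $h\le1$* is a function $b(u,w)=\kappa h^\beta b_0(u,w)$, where $|b_0|\le1$ and the derivatives of $b_0$ of order $j\le p+1$ are $O(h^{-j})$. We also regard $b$ as a function of $x$. Its derivatives of order $p$ then have increments at most

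$$C\kappa\min\{h^{\beta-p},\,h^{\beta-p-1}\|x-y\|\}\le C\kappa\|x-y\|^{\beta-p}.$$

Thus, for a small fixed $\kappa\in(0,1]$, the maps $F^\pm=F\pm be_m$ belong to $\mathcal C(4M)$. Moreover, $G^\pm=G\pm b$ is increasing in $x_{m+1},\dots,x_n$ and satisfies

$$-6\le\partial G^\pm/\partial u_i\le-1. \tag{8}$$

Let $g_u^\pm=g_u\pm b(u,\cdot)$ and $V^\pm(u)=\min_wg_u^\pm(w)=\min_\xi G^\pm(u,\xi)$.

**Lemma 6.** There is a constant $C_0$ such that the following hold for all $u\in\mathcal U$ and all small $\varepsilon$.

(i) If $F^+$ and $F^-$ have a common $\varepsilon$-front, then $|V^+(u)-V^-(u)|\le C_0\varepsilon$.

(ii) If they have a common $\varepsilon$-Pareto set, then some $w$ satisfies $g_u^\pm(w)\le V^\pm(u)+C_0\varepsilon$ for both signs.

**Proof.** By (8), $V^\pm$ is Lipschitz, and $u'\le u+2\varepsilon\mathbf 1$ implies

$$G^\pm(u',\xi)\ge V^\pm(u)-12m\varepsilon+\|u+2\varepsilon\mathbf 1-u'\|. \tag{9}$$

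(i) The vector $(u,V^-(u))$ is attained by $F^-$. A common front yields $x\in X$ with $F^+(x)\le(u,V^-(u))+2\varepsilon\mathbf 1$. Apply (9), and then exchange the signs.

(ii) The common set contains a point $x=(z,\xi)$ with $F^+(x)\le(u,V^+(u))+\varepsilon\mathbf 1$. By (9), $u'=u(x)$ satisfies $\|u'-u\|\le C\varepsilon$. For small $\varepsilon$, the vector $(u'-2\varepsilon\mathbf 1,V^\pm(u'-2\varepsilon\mathbf 1))$ is attained by $F^\pm$ on $X$. Since $x$ is $\varepsilon$-efficient for both maps,

$$G^\pm(u',\xi)\le V^\pm(u'-2\varepsilon\mathbf 1)+\varepsilon.$$

It follows that $g_u^\pm(x_m)\le G^\pm(u,\xi)\le V^\pm(u)+C\varepsilon$. ∎

Fix a smooth odd function $\chi$, supported in $(-1,1)$, with $0\le\chi\le1$ on $[0,1]$ and $\chi(t)=t$ for $|t|\le1/2$.

**Lemma 7.** Let $u\in\mathcal U$, $h\le1/8$ and $\mu\ge h^{\beta-2}$, and let $\varepsilon$ be small. Suppose that $w_0\in[1/8,7/8]$ minimizes $g_u$ on $[0,1]$, and that

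$$g_u(w_0+v)\le g_u(w_0)+\mu v^2\quad(|v|\le h),\qquad b(u,w)=\kappa h^\beta\chi\big((w-w_0)/h\big).$$

If $\kappa^2h^{2\beta-2}/(4\mu)>C_0\varepsilon$, then $F^+$ and $F^-$ have no common $\varepsilon$-Pareto set.

**Proof.** For $v=\kappa h^{\beta-1}/(2\mu)\le h/2$ we have

$$V^\pm(u)\le g_u^\pm(w_0\mp v)\le g_u(w_0)-\frac{\kappa^2h^{2\beta-2}}{4\mu}<g_u(w_0)-C_0\varepsilon.$$

On the other hand, $g_u^+\ge g_u(w_0)$ on $[w_0,1]$ and $g_u^-\ge g_u(w_0)$ on $[0,w_0]$. So no $w$ satisfies the conclusion of Lemma 6(ii). ∎

### 6.2 Construction of the hard problems

**Theorem 2.** Let $2\le m\le n$ and $\beta>2$. There is $\omega_0=\omega_0(n,m,\beta)\in(0,1]$ such that the following holds for $0<\omega\le\omega_0M$. Consider any of the cases

(i) the task is an $\varepsilon$-front, and $W=W_{m-1}(\varepsilon^{1/\beta})$;

(ii) the task is an $\varepsilon$-Pareto set, and $W=W_{m-1}(\varepsilon^{1/(2\beta-2)})$;

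(iii) the task is an $\varepsilon$-Pareto set, and $W=W_{m-1-\alpha}(\varepsilon^{1/\beta})$.

There exist $F_0\in\mathcal C(M)$, a set $\Omega'\subseteq\Omega$ of positive probability and $\varepsilon_0>0$ such that, for all $(A,c)\in\Omega'$, $\sigma\ge0$ and $\varepsilon\le\varepsilon_0$, every reliable method uses at least $W/C$ evaluations in expectation on problem (2).

**Proof.** Let $\varphi$ be a smooth function with values in $[0,1]$ and $\varphi(0)=1$, supported in the open cube $(-1,1)^d$ of the appropriate dimension. Write $u=(u_1,\hat u)$ and $\hat{\mathcal U}=[1/4,3/4]^{m-2}$. If $m=2$, the variable $\hat u$ is absent, factors depending on it equal $1$, and $\hat{\mathcal U}$ is a point of measure $1$.

With $\Lambda$ a large constant, take $h=\Lambda\varepsilon^{1/(2\beta-2)}$ in case (ii) and $h=\Lambda\varepsilon^{1/\beta}$ otherwise. By Lemma 5, it suffices to find at least $h^{-d}/C$ bumps with disjoint supports, each of which excludes a common output, where $d$ is the subscript of $W$. Except in the last construction, $\Omega'=\Omega$.

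*Case (i).* Take $\psi=0$ and at least $h^{1-m}/C$ points $u^j\in\mathcal U$ at mutual distance at least $2h$. The bump $\kappa h^\beta\varphi((u-u^j)/h)$ gives

$$V^+(u^j)-V^-(u^j)=2\kappa h^\beta>C_0\varepsilon,$$

so Lemma 6(i) excludes a common front.

*Case (ii).* Take $\psi(w)=(w-1/2)^2$ and points $u^j$ as before. Then $1\le g_{u^j}''\le3$, and the minimizer $w^j$ of $g_{u^j}$ lies in $[1/4,3/4]$. Apply Lemma 7, with $\mu=2$, to the bumps

$$\kappa h^\beta\varphi\big((u-u^j)/h\big)\,\chi\big((w-w^j)/h\big).$$

*Case (iii), $\beta\ge3$.* Here $\alpha=1$. Take $\psi(w)=w(1-w)$, so that $g_u$ is concave and

$$g_u(1)-g_u(0)=\tfrac12-u_1+O(\omega).$$

Choose at least $h^{2-m}/C$ points $\hat u^j\in\hat{\mathcal U}$ at mutual distance at least $2h$. By continuity, each extends to a point $u^j\in\mathcal U$ with $g_{u^j}(0)=g_{u^j}(1)=\min g_{u^j}$. Use the bump

$$\kappa h^\beta\varphi\big((\hat u-\hat u^j)/h\big)\,(2w-1).$$

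Then $V^\pm(u^j)\le\min g_{u^j}-\kappa h^\beta$. However, $g^+_{u^j}\ge\min g_{u^j}$ on $[1/2,1]$ and $g^-_{u^j}\ge\min g_{u^j}$ on $[0,1/2]$. Since $\kappa h^\beta>C_0\varepsilon$, Lemma 6(ii) excludes a common set.

*Case (iii), $2<\beta<3$.* Here $\alpha=\beta-2\in(0,1)$. We construct a problem with many nearly flat global minimizers.

For every $k\ge1$, remove from $[0,1]$ the open intervals of radius $r_k=\nu2^{-2k/(1+\alpha)}$ centered at the multiples of $2^{-k}$. Since $\alpha<1$, the series $\sum_k2^kr_k$ converges. We can therefore fix $\nu\in(0,1)$ so that the remaining closed set $E$ has measure at least $3/4$.

The function $\zeta(w)=\operatorname{dist}(w,E)^\alpha$ is $\alpha$-Hölder with constant $1$. An interval $I\subseteq[0,1]$ of length $l$ contains a whole removed interval of the level $k$ for which $l/8<2^{-k}\le l/4$. Therefore

$$\int_I\zeta\ \ge\ r_k^{1+\alpha}\ \ge\ a_0l^2,\qquad a_0=\nu^2/64. \tag{10}$$

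Let $a_1=a_0/64$. For a parameter $\theta\in[1/4,3/4]$, define $\psi$ by

$$\psi(0)=\psi'(0)=0,\qquad \psi''(w)=\zeta(w)/16+a_1(w-\theta).$$

We have $|\psi'|\le1/8$. Hence, for $\hat u\in\hat{\mathcal U}$ and $w\in[0,1]$, the equation $g_u'(w)=0$ determines a unique $u_1\in[1/4,3/4]$. This solution is a $C^1$ function of $(\hat u,w,\theta)$ with bounded derivatives. Using this value of $u_1$, put

$$H(\hat u,w,\theta)=a_1(w-\theta)+\partial_w^2\Gamma(u,(w,0,\dots,0)).$$

Then $H-a_1(w-\theta)=O(\omega)$ in the $C^1$ norm. For small $\omega$ we obtain $a_1/2\le\partial_wH\le2a_1$. Moreover, $H$ has a unique zero $w^*=w^*(\hat u,\theta)$, which satisfies $|w^*-\theta|\le1/16$, is Lipschitz in $\theta$, and is jointly continuous in $(A,c,\hat u,\theta)$. Define

$$\mathcal G_h=\{(\hat u,w)\in\hat{\mathcal U}\times E:\ w^*\le w\le w^*+h^\alpha\}.$$

Let $(\hat u,w)\in\mathcal G_h$, with $u_1$ as above and $h$ small. Then $w\in[1/8,7/8]$, $g_u'(w)=0$ and $0\le H\le2a_1h^\alpha$. The function $g_u''-\zeta/16$ is Lipschitz with constant $2a_1$. Taylor's formula and (10) give, whenever $w+v\in[0,1]$,

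$$\begin{aligned}g_u(w+v)-g_u(w)&\ge\frac H2v^2+\frac1{16}\int_0^{|v|}(|v|-t)\,\zeta(w+t\operatorname{sgn}v)\,dt-\frac{a_1}3|v|^3\\&\ge\Big(\frac{a_0}{128}-\frac{a_0}{192}\Big)|v|^3\ \ge\ 0.\end{aligned}$$

Thus $w$ is a global minimizer of $g_u$. Also, $g_u''\le h^\alpha/16+2a_1h^\alpha+2a_1h\le h^\alpha$ within distance $h$ of $w$.

Take a maximal family of points $(\hat u^j,w^j)\in\mathcal G_h$ at mutual distance at least $2h$. It has at least $\operatorname{vol}(\mathcal G_h)/(4h)^{m-1}$ elements. The bumps

$$\kappa h^\beta\varphi\big((\hat u-\hat u^j)/h\big)\,\chi\big((w-w^j)/h\big)$$

have disjoint supports. Lemma 7 applies to each with $\mu=h^\alpha$, because $\kappa^2h^\beta/4>C_0\varepsilon$.

It remains to choose $\theta$ so that $\mathcal G_h$ is large. For fixed $(A,c,\hat u)$, the Lipschitz map $\theta\mapsto w^*$ covers $[5/16,11/16]$, in which the density points of $E$ have measure at least $1/8$. Lipschitz maps send null sets to null sets. Hence $w^*$ is a density point of $E$ for a set of $\theta$ of positive measure.

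By Fubini's theorem, there is one $\theta$ for which this happens on a set of $(A,c,\hat u)$ of positive measure. Fix that $\theta$. Fatou's lemma gives

$$\liminf_{h\to0}h^{-\alpha}\operatorname{vol}(\mathcal G_h)>0$$

for a set of $(A,c)$ of positive probability. On a subset $\Omega'$, still of positive probability, $\operatorname{vol}(\mathcal G_h)\ge h^\alpha/C$ for all $h$ below a common threshold. This yields at least $h^{\alpha+1-m}/C$ bumps, as required. ∎

Theorem 1 with $\delta=1/4$, together with Theorem 2, gives our main result.

**Theorem 3.** Let $2\le m\le n$, $\beta>2$ and $0<\omega\le\omega_0M$. For all sufficiently small $\varepsilon$, uniformly in $\sigma\ge0$,

$$C^{-1}W_{\rm set}(\varepsilon)\le\mathcal N_{\rm set}(\varepsilon)\le C\,W_{\rm set}(\varepsilon)\ln^4(1/\varepsilon),$$

$$C^{-1}W_{\rm front}(\varepsilon)\le\mathcal N_{\rm front}(\varepsilon)\le C\,W_{\rm front}(\varepsilon)\ln(1/\varepsilon).$$

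For fixed $\sigma>0$, the exponents of $1/\varepsilon$ in the two terms of $W_{\rm set}$ satisfy

$$1+\frac{m+1}{2\beta-2}<1+\frac{m+1}{\beta}\le2+\frac{m-1-\alpha}{\beta},$$

which gives the table in the introduction. For $\sigma=0$, the exponent is $(m-1)/\beta$ for the front and $\max\{(m-1)/(2\beta-2),\,(m-1-\alpha)/\beta\}$ for the set.

## 7 Concluding remarks

For smoothness $\beta>2$ and $2\le m\le n$, we have determined the smoothed evaluation complexity of the Pareto set and of the Pareto front up to logarithmic factors. At every noise level the set is cheaper by a power of $\varepsilon$. Under fixed positive noise, its cost is governed by near ties between different designs. A method that estimates the values along the entire front to the target accuracy therefore cannot be optimal for finding the set.

The results concern information rather than running time, and we have not tested the algorithms numerically. Two questions remain: which logarithmic factors are necessary, and whether the refinement rule of Algorithm 1 can be built into a practical list-based solver such as those of [4, 6].

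## 8 Appendix: technical results

We prove Proposition 1. Put $s=h^\alpha+\gamma/r$, so that $h\le s$. The idea is to fix the Jacobian at a grid point and then show that a nearby tie can occur only for $c$ in a short interval.

For a closed face $\Phi$ of $X$, including $X$ itself, let $I$ be its set of free coordinates and $d=|I|$. Let $T_\Phi$ be the cone of vectors $v$ such that $v_j\ge0$ if $x_j=0$ on $\Phi$, and $v_j\le0$ if $x_j=1$ on $\Phi$.

A *label* is a triple $(\Phi,z,\mu)$ with $z\in\Phi\cap h\mathbb Z^n$ and $\mu\in\Delta\cap h\mathbb Z^m$. A point $y$ *carries* this label if $y\in\Phi$, $\|y-z\|\le h$, and some $\lambda\in\Delta$ satisfies

$$\|\lambda-\mu\|\le h,\qquad \lambda^\top J(y)v\ge-\gamma\|v\|\quad\text{for all }v\in T_\Phi. \tag{11}$$

Every $\gamma$-quasi-efficient point $y$ carries a label. Indeed, let $\Phi$ be the face whose relative interior contains $y$. Differentiation gives $\max_i\nabla f_i(y)^\top v\ge-\gamma$ for all $v\in T_\Phi$ with $\|v\|\le1$. The minimax theorem and homogeneity provide $\lambda$, and rounding provides $z$ and $\mu$.

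The points carrying a given label meet at most $4^n$ cubes, so it suffices to count labels. All events used below are closed subsets of $\Omega$, by compactness.

Fix a label and let $J_0$ be the Jacobian of $F_0$. Then

$$B=J(z)=J_0(z)+A+2c\,\mathbf 1z^\top$$

has entries bounded by $4M$. The change of variables $(A,c)\mapsto(B,c)$ preserves volume. Up to an additive constant,

$$F(x)=F_0(x)+(B-J_0(z))x+c\,|x-z|_2^2\,\mathbf 1. \tag{12}$$

If the label is carried by some point, then (11) with $v=\pm e_j$, and $\gamma\le Ch$, imply

$$|(\mu^\top B)_j|\le Ch\qquad(j\in I). \tag{13}$$

Define $\Pi:\mathbb R^m\to\mathbb R^{m-1}$ by $(\Pi b)_i=b_i-b_m$. Its kernel is spanned by $\mathbf 1$. Since $\mu^\top\mathbf 1=1$, the map $B\mapsto(\mu^\top B,\Pi B)$ also preserves volume.

**Proof of Proposition 1(i).** Condition (13) has probability at most $Ch^d$. A face of dimension $d$ has at most $Ch^{-d}h^{1-m}$ labels. Sum over the faces. ∎

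For a label with $d\ge m-1$, let $B_I$ be the submatrix of $B$ with columns in $I$, and define

$$\rho_1=\min\Big\{\min_{j\in I}\min\{z_j,1-z_j\},\ \min_i\mu_i,\ \min_{j\notin I}|(\mu^\top B)_j|\Big\},$$

$$\rho_2=\min\{1,\ \text{the $(m-1)$-th singular value of }\Pi B_I\},\qquad \rho=\rho_1\rho_2.$$

A minimum over an empty index set is omitted.

**Lemma 8.** Fix a label with $d\ge m-1$ and a matrix $B$. Among the values of $c$ for which the corresponding $(A,c)$ lies in $\Omega$, consider those for which an endpoint of a $(\gamma,r)$-tie carries the label. They form a set of diameter at most $C\min\{1,s/\rho\}$, where $s/0=\infty$.

**Proof.** The diameter is at most $2\omega$, so we may assume $s\le\kappa\rho$ for a sufficiently small constant $\kappa$. The constants $C$ below do not depend on $\kappa$. Since $\beta-1\ge2\alpha$, we have

$$h\le\kappa\rho,\qquad \gamma\le2Kh^{2\alpha}\le2K\kappa^2\rho^2. \tag{14}$$

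Let $y$ carry the label, with multiplier $\lambda$ and Jacobian $J=J(y)$. The entries of $J-B$ are $O(h)$. For small $\kappa$, (11) and (14) give the following facts.

(a) We have $\lambda_i\ge\rho_1/2$ for all $i$, and $\rho_1/2\le y_j\le1-\rho_1/2$ for $j\in I$.

(b) If $u$ is supported on $I$, then $|\lambda^\top Ju|\le\gamma\|u\|$.

(c) If $v\in T_\Phi$ and $j\notin I$, then $(\lambda^\top J)_jv_j\ge\rho_1|v_j|/2$. Indeed, $|(\lambda^\top J)_j|\ge\rho_1/2>\gamma$, and (11) determines the sign.

(d) For every $b\in\mathbb R^m$ there are $\tau\in\mathbb R$ and $u$ supported on $I$ such that $Ju=b+\tau\mathbf 1$ and $\|u\|\le C\|b\|/\rho_2$. Indeed, the $(m-1)$-th singular value of $\Pi J_I$ is at least $\rho_2/2$, so we can solve $\Pi Ju=\Pi b$.

Let $c<c'$ belong to the set in the statement. Denote by $F,y,\lambda,J$ and $F',y',\lambda',J'$ the corresponding objectives, labeled endpoints, multipliers and Jacobians. Primes do not denote derivatives in this proof. Let $x'$ be the other endpoint of the tie containing $y'$, and put

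$$v=x'-y'\in T_\Phi,\qquad t=\|v\|\in[r,1].$$

Note that $\gamma t\le st^2$. We will turn $v$ into a feasible step from $y$ that improves every component of $F$ unless $c'-c$ is small.

*Step 1: the order of the endpoints does not matter.* We claim that

$$F'(x')-F'(y')\le(10\gamma t/\rho_1)\mathbf 1. \tag{15}$$

This is immediate if the tie is $(x',y')$. Otherwise $F'(y')-F'(x')\le\gamma t\mathbf 1$. Suppose that (15) fails in component $i$. Apply (d) at $y'$ to

$$b=5\gamma t\,(e_i/\lambda_i'-\mathbf 1).$$

By (a), the resulting $u$ satisfies $\|u\|\le C\gamma t/\rho$. By (14),

$$\|u\|\le C\kappa^2\rho t,\qquad \|u\|^2\le C\kappa^2\gamma t.$$

Since $\lambda'^\top b=0$, (b) gives $|\tau|\le\gamma\|u\|$. For small $\kappa$ we conclude that $y'+u\in X$, that $\|u\|\le t$, and that

$$F'(y'+u)\le F'(y')+b+\gamma t\mathbf 1.$$

Every component of $F'(y'+u)-F'(x')$ other than the $i$-th is therefore at most $\gamma t-5\gamma t+\gamma t=-3\gamma t$. The $i$-th is at most

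$$-10\gamma t/\rho_1+5\gamma t/\lambda_i'-4\gamma t\le-4\gamma t.$$

As $\|y'+u-x'\|\le2t$, this contradicts the quasi-efficiency of $x'$. The claim follows.

*Step 2: the linear part of the step is small.* Let $R(a,v)$ be the remainder of the first-order Taylor expansion of $F$ at $a$ with increment $v$. By (12), the remainder for $F'$ is $R(a,v)+(c'-c)|v|_2^2\mathbf 1$. Hence (15) gives

$$J'v+R(y',v)\le\big(10s/\rho_1-(c'-c)\big)t^2\,\mathbf 1. \tag{16}$$

In particular $J'v\le Ct^2\mathbf 1$. On the other hand, (b) and (c) give

$$\lambda'^\top J'v\ge-st^2+\frac{\rho_1}2\sum_{j\notin I}|v_j|.$$

Combining these two inequalities with (a), we obtain

$$\|J'v\|\le Ct^2/\rho_1,\qquad \sum_{j\notin I}|v_j|\le Ct^2/\rho_1. \tag{17}$$

*Step 3: transfer of the step to $y$.* Apply (d) at $y$ to $b=(J'-J)v$. This gives new $u$ and $\tau$ with

$$J(v+u)=J'v+\tau\mathbf 1,\qquad \|u\|\le Cht/\rho_2\le t.$$

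Multiplication by $\lambda^\top$ yields

$$\tau=\lambda^\top Ju+(\lambda^\top J-\lambda'^\top J')v+(\lambda'-\lambda)^\top J'v.$$

By (b), the first term and the free coordinates of the second contribute at most $3\gamma t$ in absolute value. The entries of $\lambda^\top J-\lambda'^\top J'$ and of $\lambda'-\lambda$ are $O(h)$, so by (17) the remaining terms contribute at most $Cht^2/\rho_1$. Therefore

$$|\tau|\le Cst^2/\rho_1. \tag{18}$$

We shorten the step to make it feasible. Since $\|y-y'\|+\|u\|\le Ch/\rho_2$, there is a constant $C_1$ such that $\theta=C_1h/\rho$ satisfies

$$\|y-y'\|+\|u\|\le\theta\rho_1/2.$$

For small $\kappa$ we also have $\theta\le1/2$. Put $w=(1-\theta)(v+u)$, so that

$$y+w=\theta y+(1-\theta)\big(x'+(y-y')+u\big).$$

The free coordinates of this point lie in $[0,1]$ by (a). For $j\notin I$ we have $y_j=y_j'$ and $u_j=0$, so the other coordinates do as well. Thus $y+w\in X$. Moreover,

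$$\|w\|\le2t,\qquad \|w-v\|\le Cht/\rho.$$

*Step 4: conclusion.* Corresponding points of the segments $[y,y+w]$ and $[y',y'+v]$ are at distance at most $Ch/\rho$. The integral form of the Taylor remainder and the Hölder continuity of the Hessians give

$$\|R(y,w)-R(y',v)\|\le C\big((h/\rho)^\alpha+h/\rho\big)t^2\le Cst^2/\rho.$$

Together with (16) and (18), this implies

$$\begin{aligned}F(y+w)-F(y)&=(1-\theta)\big(J'v+R(y',v)+\tau\mathbf 1\big)+\theta R(y',v)+R(y,w)-R(y',v)\\&\le\Big(\frac{Cs}{\rho}-\frac{c'-c}2\Big)t^2\,\mathbf 1.\end{aligned}$$

Since $y$ is quasi-efficient for $F$, some component of the left-hand side is at least $-2\gamma t\ge-2st^2$. Hence $c'-c\le Cs/\rho$. ∎

**Proof of Proposition 1(ii).** The faces of dimension at most $m-2$ meet at most $Ch^{2-m}\le Csh^{1-m}$ cubes. Consider a face of dimension $d\ge m-1$. By Lemma 8 and Fubini's theorem, the expected number of its labels carried by an endpoint of a tie is at most

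$$C\sum_{z,\mu}\int\min\{1,s/\rho\}\,dB, \tag{19}$$

where the integral is over matrices with entries bounded by $4M$ that satisfy (13).

Write $\langle a\rangle=1/\max\{|a|,h\}$. Since $s\ge h$ and $\rho_1,\rho_2\le1$, the integrand is at most $s\langle\rho_1\rangle\langle\rho_2\rangle$. Furthermore,

$$\langle\rho_1\rangle\le\sum_{j\in I}\big(\langle z_j\rangle+\langle1-z_j\rangle\big)+\sum_i\langle\mu_i\rangle+\sum_{j\notin I}\langle(\mu^\top B)_j\rangle. \tag{20}$$

Use $(\mu^\top B,\Pi B)$ as integration variables, and enlarge the domain to a product of bounded boxes. The variables restricted by (13) contribute a factor $Ch^d$.

The number $\rho_2$ depends only on $\Pi B_I$. If $\rho_2\le a<1$, one row of this matrix is within distance $Ca$ of the span of the other $m-2$ rows. That span is a proper subspace of $\mathbb R^d$, so such matrices occupy volume at most $Ca$ in the box. The integral of $\langle\rho_2\rangle$ is consequently at most $C\ln(2/h)$.

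Finally, there are at most $Ch^{1-m-d}$ pairs $(z,\mu)$. At most $Ch^{2-m-d}$ of them share a prescribed value of one free coordinate $z_j$, or of one $\mu_i$. We also have

$$h\sum_{l=0}^{1/h}\langle lh\rangle\le C\ln(2/h),\qquad \int_{-4M}^{4M}\langle a\rangle\,da\le C\ln(2/h).$$

Thus each term in (20), summed over $(z,\mu)$ and integrated over the remaining variables, contributes at most $Ch^{1-m-d}\ln(2/h)$.

Multiplying these bounds shows that (19) is at most $Csh^{1-m}\ln^2(2/h)$. Summation over the faces completes the proof. ∎
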